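\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\dirac}{\boldsymbol\delta}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\bf Simultaneous null controllability for linear parabolic SEEs with model uncertainty: Kalman type conditions and the critical exponent $p=1$}
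\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask when one adapted control, whose $L^2$ norm in time has a finite $p$-th moment, can steer finitely many linear stochastic evolution equations to zero at once. The equations share a one-dimensional Brownian motion. Suppose that the generators are analytic, that each model without noise is null controllable in small time at exponential cost, and that the noise terms are $b_\gamma y_\gamma\,dW$ with distinct constants $b_\gamma$. We prove that such a control exists for every $p<1$. If two of the models differ only in $b_\gamma$, none exists for $p\ge1$ unless both start from zero. For stochastic heat systems with constant coupling matrices and a localized control in the drift and the diffusion, we give a necessary and sufficient algebraic condition for $p<1$, and another for $p>1$. For these systems, the least probability of failure with controls of norm at most $R$, for the worst initial state in the unit ball, is either $1$, or $R^{-1+o(1)}$, or smaller than every power of $1/R$. For scalar heat equations with any compact set of constant potentials and noise intensities, we prove uniform approximate controllability when $p<1$.
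\end{abstract}

\section{Introduction}

Let $(\Omega,\cF,\mathbf F,\PP)$ be a complete filtered probability space, where $\mathbf F=\{\cF_t\}_{t\ge0}$ is the augmented natural filtration of a one-dimensional standard Brownian motion $W$. Fix $T>0$. We study two classes of controlled stochastic evolution equations (SEEs) that depend on an uncertainty parameter $\gamma\in\Gamma$. The first is
\begin{equation}\label{abs}
dy_\gamma=(A_\gamma y_\gamma+B_\gamma u)\,dt+b_\gamma y_\gamma\,dW(t)\quad\text{in }(0,T],\qquad y_\gamma(0)=y_{\gamma,0},
\end{equation}
where $A_\gamma$ generates an analytic semigroup on a Hilbert space $H_\gamma$ and $b_\gamma\in\R$. The second consists of stochastic heat systems in a bounded domain $G$,
\begin{equation}\label{heat}
\left\{
\begin{aligned}
&dy_\gamma=(\Theta_\gamma\Delta y_\gamma+F_\gamma y_\gamma+\chi B_\gamma u)\,dt+(C_\gamma y_\gamma+\chi D_\gamma u)\,dW(t)\quad\text{in }(0,T]\times G,\\
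&y_\gamma=0\ \text{ on }(0,T]\times\partial G,\qquad y_\gamma(0)=y_{\gamma,0},
\end{aligned}\right.
\end{equation}
where the coefficients are constant matrices and $\chi$ is the indicator of a control region.

The controller observes $W$ and knows the list of models, but does not know which of them is in force. For $p>0$, let $\cU_p$ be the set of progressively measurable controls with
\[
[u]_p:=\Big[\E\Big(\int_0^T|u(t)|^2dt\Big)^{p/2}\Big]^{1/p}<\infty .
\]
We call a finite family \emph{$p$-null controllable at time $T$} if, for all initial states, there is one $u\in\cU_p$ such that
\begin{equation}\label{null}
y_\gamma(T)=0\quad\PP\text{-a.s., for every }\gamma\in\Gamma .
\end{equation}

The question comes from robust optimal control. Hu and Wang \cite{HW} introduced the problem of minimizing $\sup_{\lambda\in\Lambda}\int_\Gamma\mathcal J(u;\gamma)\lambda(d\gamma)$, where $\mathcal J(u;\gamma)$ is the cost in model $\gamma$ and $\Lambda$ is a set of laws on $\Gamma$. Jing \cite{Jing} derived second order necessary conditions for singular optimal controls of SEEs in this setting. The infinite dimensional example in \cite[Section 9]{Jing} has two models, each a pair of stochastic heat equations. Its control is optimal because it brings a squared terminal norm to zero in both. The two costs there measure different components, however, and one of these components stays at zero. Only one equation is actually steered. If every model has to be brought to rest, one arrives at \eqref{null}.

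For a single stochastic parabolic equation, Tang and Zhang \cite{TZ} proved null controllability with a second control acting on the whole diffusion; see \cite{LW2} for a recent abstract approach. Applied to a family, such results need a separate diffusion control for each model. One drift control suffices for a single heat equation whose noise coefficient does not depend on the space variable \cite{Lu}. Analytic noise coefficients are treated in \cite{LW1}, and \cite{HL} gives a counterexample with a smooth one. Liu \cite{Liu} studied certain coupled systems and found that a coupling in the diffusion can destroy controllability. The same happens for ordinary stochastic differential equations \cite[Chapter 6]{LZ}. For these, Buckdahn, Quincampoix and Tessitore \cite{BQT} and Goreac \cite{Gor} characterized \emph{approximate} controllability in mean square by an invariance condition. Without noise, null controllability of \eqref{heat} is characterized by a Kalman condition on each Fourier mode \cite{ABDG}. Simultaneous boundary control is more delicate and may require a positive or infinite minimal time \cite{ABGT}.

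We show that the answer to \eqref{null} changes at $p=1$.
\begin{enumerate}
\item Let the $b_\gamma$ in \eqref{abs} be distinct, and let each deterministic pair $(A_\gamma,B_\gamma)$ be null controllable in time $\tau$ at cost $e^{c\tau^{-\sigma}}$. Then the family is $p$-null controllable for every $p<1$ and every $T$. No relation between the generators is needed, and boundary controls are allowed. If two models share $(A_\gamma,B_\gamma)$, this fails for every $p\ge1$ (Theorem \ref{T1}).
\item For \eqref{heat}, $p$-null controllability is equivalent to a rank condition (K) when $p<1$, and to a stronger algebraic condition (S) when $p>1$ (Theorem \ref{T2}). The same holds for linear stochastic differential equations with constant coefficients (Corollary \ref{C1}).
\item The exponent $1$ is also visible with bounded controls. When (K) holds and (S) fails, the least probability of missing zero with a control of norm at most $R$, for the worst initial state in the unit ball, is $R^{-1+o(1)}$ (Theorem \ref{T3}).
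\item Scalar heat equations whose constant potential and noise intensity range over any compact subset of $\R^2$ are uniformly approximately controllable when $p<1$ (Theorem \ref{T4}). By comparison, deterministic finite dimensional ensembles depending analytically on two or more parameters never have this property \cite{Chen}.
\end{enumerate}
Condition (S) is the dual form of the condition of \cite{BQT,Gor}, imposed on each mode, and the obstruction behind its necessity is theirs. To our knowledge, its sufficiency for exact null controllability and the positive results for $p<1$ are new. We do not classify \eqref{heat} at $p=1$ when (K) holds and (S) fails.

The mechanism is as follows. Holding the state at a large value for a short time injects noise in a new direction, which amounts to placing a fair bet on that direction. Repeated proportional bets cancel a given displacement in $L^p$ if $p<1$, whereas martingale identities forbid this if $p>1$. The bets are a form of the doubling strategies of \cite{Dud,HK}. We nest them on separated time scales, in the spirit of the impulsive and high gain constructions of \cite{HS,WW}, and keep the cost polynomial in the accuracy. That bound allows an iteration of Lebeau--Robbiano type \cite{LR,Mil} to reach zero exactly.

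Section \ref{s2} contains notations and basic estimates. Section \ref{s3} gives the nested construction, and Section \ref{s4} studies the two subspaces behind (K) and (S). The main results are stated in Section \ref{s5} and proved in Sections \ref{s6} and \ref{s7}. Section \ref{s8} gives examples, and Section \ref{s9} two elementary lemmas.

\section{Notations and preliminaries}\label{s2}

\subsection{Notations}

All Hilbert spaces are real and separable, and $|\cdot|$ denotes their norms and operator norms. We put $\|\xi\|_p=(\E|\xi|^p)^{1/p}$ and $r=\min\{p,1\}$. Both $\|\cdot\|_p^r$ and $[\cdot]_p^r$ are subadditive. A \emph{control} is a progressively measurable process with $\int|u|^2dt<\infty$ a.s. Solutions for such controls are defined by localization. A control given on a subinterval is extended by zero, and a solution with zero control is called \emph{free}. The constant $c$ may change from line to line.

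Every control is a functional of $W$. Its \emph{shift to $t_0$} is obtained by applying this functional to $W(t_0+\cdot)-W(t_0)$ and delaying the result by $t_0$. Let $u$ be such a shift, and let $x$ solve a linear equation with constant coefficients, control $u$ and a deterministic state $s$ at time $t_0$. Then $(x,u)$ is independent of $\cF_{t_0}$. For a real $\cF_{t_0}$-measurable $\theta$, the process $\theta x$ is the solution with state $\theta s$ and control $\theta u$, and
\begin{equation}\label{prod}
\|\theta x(t)\|_p=\|\theta\|_p\|x(t)\|_p,\qquad[\theta u]_p=\|\theta\|_p[u]_p .
\end{equation}

\subsection{Preliminaries for stochastic evolution equations}

For \eqref{abs} we use the following assumptions.

\smallskip
{\bf(A1)} $\Gamma$ is finite and controls take values in a Hilbert space $U$. Each $A_\gamma$ generates an analytic semigroup on $H_\gamma$. Each $B_\gamma\in\cL(U;\dom(A_\gamma^*)')$ is admissible \cite{TW}, so that the solutions of $z'=A_\gamma z+B_\gamma v$ with $z(0)\in H_\gamma$ and $v\in L^2(0,T;U)$ are continuous in $H_\gamma$.

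\smallskip
{\bf(A2)} There are $\sigma,c_0>0$ with the following property. For all $\gamma$, $\tau\in(0,1]$ and $z(0)\in H_\gamma$, some $v$ with $|v|_{L^2(0,\tau;U)}\le e^{c_0\tau^{-\sigma}}|z(0)|$ gives $z(\tau)=0$.

\smallskip
The control of least norm in (A2) is linear in $z(0)$. The solution of \eqref{abs} is
\begin{equation}\label{form}
y_\gamma(t)=\phi_\gamma(t,0)e^{tA_\gamma}y_{\gamma,0}+\int_0^t\phi_\gamma(t,s)e^{(t-s)A_\gamma}B_\gamma u(s)\,ds,
\end{equation}
where $\phi_\gamma(t,s)=\exp\{b_\gamma(W(t)-W(s))-\frac12b_\gamma^2(t-s)\}$. It has continuous paths. By analyticity,
\begin{equation}\label{ana}
\Big|\frac{d^k}{dt^k}e^{tA_\gamma}B_\gamma\Big|_{\cL(U;H_\gamma)}\le ct^{-k-1},\qquad 0<t\le2,\quad k=0,1,2 .
\end{equation}

For \eqref{heat} we assume the following.

\smallskip
{\bf(A3)} $\Gamma$ is finite, $G$ is a bounded connected open set with smooth boundary, and $\chi$ is the indicator of a nonempty open set $G_0\subset G$. Controls take values in $L^2(G;\R^m)$. The coefficients are constant real matrices, and each $\Theta_\gamma$ is symmetric and positive definite.

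\smallskip
We stack the models into one state $y=(y_\gamma)_\gamma\in L^2(G;\R^n)$. It solves \eqref{heat} with block diagonal matrices $\Theta,F,C$ and stacked matrices $B,D$. A single arbitrary system is the case $|\Gamma|=1$. Let $\vartheta>0$ be the least eigenvalue of $\Theta$.

Let $\{e_j\}$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\mu_j$. Put $A_\mu=F-\mu\Theta$. The mode $x_j=\int_Gye_j$ satisfies
\begin{equation}\label{mode}
dx_j=(A_{\mu_j}x_j+Bu_j)\,dt+(Cx_j+Du_j)\,dW(t),\qquad u_j=\int_G\chi ue_j .
\end{equation}
Let $\Pi_\mu$ be the orthogonal projection onto $E_\mu=\spn\{e_j:\mu_j\le\mu\}$, applied componentwise. The spectral inequality \cite{LR,LZu} states that $|f|\le ce^{c\sqrt\mu}|\chi f|$ for $f\in E_\mu$. Hence $f\mapsto\Pi_\mu(\chi f)$ has an inverse $R_\mu$ on $E_\mu$, and
\begin{equation}\label{spec}
|R_\mu|\le ce^{c\sqrt\mu}.
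\end{equation}

\begin{lemma}\label{Lheat}
Let (A3) hold, $p>0$ and $0\le t_0\le t_1\le T$. Then
\[
\Big\|\sup_{[t_0,t_1]}|y|\Big\|_p\le c\big(\|y(t_0)\|_p+[u]_p\big).
\]
If $u=0$ and $\Pi_\mu y(t_0)=0$, then $\|y(t_1)\|_p\le ce^{-\vartheta\mu(t_1-t_0)}\|y(t_0)\|_p$, with $c$ independent of $\mu$. The first estimate also holds for linear stochastic differential equations with constant coefficients.
\end{lemma}

\begin{proof}
It\^o's formula gives
\[
|y(t)|^2\le|y(t_0)|^2+c\int_{t_0}^t(|y|^2+|u|^2)\,ds+2\int_{t_0}^t\langle y,Cy+\chi Du\rangle\,dW .
\]
Let $Y$ be the supremum of $|y|$ on $[t_0,t_0+h]$, stopped when $|y|$ reaches a large level. The Burkholder--Davis--Gundy inequality with exponent $p/2$ and Young's inequality give, for $h\le1$,
\[
\E Y^p\le c\big(\|y(t_0)\|_p^p+[u]_p^p\big)+\big(\tfrac12+ch^{p/4}\big)\E Y^p .
\]
Take $h$ small, remove the stopping and iterate. The same proof applies without the Laplacian. In the second assertion $\Pi_\mu y\equiv0$, so $\langle\Theta\Delta y,y\rangle\le-\vartheta\mu|y|^2$ and the argument applies to $e^{\vartheta\mu(t-t_0)}y$.
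\end{proof}

\begin{lemma}\label{Lshort}
Let $M\ge1$, let $A$ generate a $C_0$-semigroup on a Hilbert space with $|e^{tA}|\le e^{Mt}$, and let $|C|\le M$. Let $\rho$ be a mild solution of $d\rho=(A\rho+f)dt+(C\rho+g)dW$. If $q\ge2$ and $0\le t-t_0\le M^{-2}$, then
\[
\|\rho(t)\|_q\le c_q\Big(\|\rho(t_0)\|_q+\int_{t_0}^t\|f\|_q\,ds+\Big(\int_{t_0}^t\|g\|_q^2\,ds\Big)^{1/2}\Big).
\]
If $f=g=0$, this holds for every $q>0$. The constant depends only on $q$.
\end{lemma}

\begin{proof}
For $q\ge2$, apply the Burkholder--Davis--Gundy and Gronwall inequalities to the mild formula. If $f=g=0$, apply the case $q=2$ to $1_E\rho$, for those $E\in\cF_{t_0}$ on which $\rho(t_0)$ is bounded. This gives $\E[|\rho(t)|^2|\cF_{t_0}]\le c|\rho(t_0)|^2$, and Jensen's inequality covers $q<2$.
\end{proof}

\section{Fast steering for linear state equations}\label{s3}

In this section $A$ generates a $C_0$-semigroup on a Hilbert space $X$, $C\in\cL(X)$ and $B,D\in\cL(\R^m;X)$. We consider
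\begin{equation}\label{lin}
dx=(Ax+Bu)\,dt+(Cx+Du)\,dW(t).
\end{equation}

\begin{definition}
A \emph{chain} is a sequence $s_1,\dots,s_k\in\dom(A)$ with the following property. For each $i$ there are $z_i\in S_{i-1}:=\spn\{s_1,\dots,s_{i-1}\}$ and $v_i\in\R^m$ for which one of the following holds:
\begin{align*}
&\text{(drift step)}&& s_i=Az_i+Bv_i\quad\text{and}\quad Cz_i+Dv_i\in S_{i-1};\\
&\text{(noise step)}&& s_i=Cz_i+Dv_i .
\end{align*}
Here $S_0=\{0\}$. A \emph{$p$-chain} is any chain if $p<1$, and a chain with only drift steps if $p\ge1$.

A chain has \emph{size at most $M$} if $|e^{tA}|\le e^{Mt}$ and $M$ bounds the norms of $B,C,D,s_i,As_i,v_i$. We also require that $z_i$, and $Cz_i+Dv_i$ in a drift step, be combinations of $s_1,\dots,s_{i-1}$ with coefficients bounded by $M$.
\end{definition}

\begin{proposition}\label{key}
For $p>0$ and $k\ge1$ there are $M_0\ge2$ and $N$, depending only on $p$ and $k$, with the following property. Let $s_1,\dots,s_k$ be a $p$-chain of size at most $M$, where $M\ge M_0$, and let $0<\e\le M^{-2}$. Then for each $i$ there is a control $u$ on $[0,\e]$ such that the solution of \eqref{lin} with $x(0)=s_i$ satisfies
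\[
\|x(\e)\|_p\le\e,\qquad[u]_p\le\e^{-N}.
\]
\end{proposition}

\begin{proof}
We use induction on $k$, so only $s=s_k$ has to be treated. Write $z=z_k$ and $v=v_k$. Constants depend only on $p$ and $k$. Put
\[
\delta=\e^6,\qquad J=\lceil1/\delta\rceil,\qquad h=\delta/J,\qquad t_j=jh .
\]
Then $\delta^2/2\le h\le\delta^2$.

We first allow the state to jump. We shall construct a right continuous process $\hat x$ with $\hat x(0-)=s$. It solves \eqref{lin} with a control $u^0$ supported in $[0,\delta]$, except that jumps $\theta_ls_{i_l}$, $l=1,\dots,L$, are added at deterministic times $\tau_l\in[0,\delta]$. Here $i_l<k$, the real variable $\theta_l$ is $\cF_{\tau_l}$-measurable, and the times need not be distinct. The construction will give
\begin{equation}\label{imp}
\|\hat x(\delta)\|_p\le cM^3\sqrt\delta,\qquad L\le c/\delta,\qquad\|\theta_l\|_p\le cM/\delta,\qquad[u^0]_p\le cM/\delta .
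\end{equation}
When $k=1$ there are no jumps, so this also starts the induction.

\emph{Step 1: a drift step.} Let $w=Cz+Dv\in S_{k-1}$. Take $u^0=-v/\delta$ on $[0,\delta]$. Add the jump $-z/\delta$ at time $0$ and the jump $z/\delta$ at time $\delta$. At each $t_j$, $1\le j\le J$, add the jump $w(W(t_j)-W(t_{j-1}))/\delta$. For $t\in[t_j,t_{j+1})$ write
\[
\hat x(t)=-\frac z\delta+\zeta(t)+\rho(t),\qquad\zeta(t)=\Big(1-\frac t\delta\Big)s-\frac{W(t)-W(t_j)}\delta\,w .
\]
Since $Az+Bv=s$ and $Cz+Dv=w$, the process $\rho$ has no jumps and solves
\[
d\rho=(A\rho+A\zeta)\,dt+(C\rho+C\zeta)\,dW,\qquad\rho(0)=0 .
\]
After the jumps at time $\delta$ we have $\hat x(\delta)=\rho(\delta)$. Let $q=\max\{p,2\}$. Since $\sqrt h\le\delta$, we have $\|A\zeta(t)\|_q+\|C\zeta(t)\|_q\le cM^3$. Lemma \ref{Lshort} gives the first bound in \eqref{imp}. The others follow on expanding $z$ and $w$ in $s_1,\dots,s_{k-1}$.

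\emph{Step 2: a noise step.} Now $p<1$. By Lemma \ref{Lbet} there is $\kappa\in(0,1)$ with $\varrho:=\E|1+\kappa W(1)|^p<1$. Define
\[
m_j(t)=\frac\kappa{\sqrt h}\big(W(t\wedge t_{j+1})-W(t_j)\big)\quad(t\ge t_j),\qquad Z_0=1,\qquad Z_{j+1}=Z_j\big(1+m_j(t_{j+1})\big).
\]
Then $Z_j$ is $\cF_{t_j}$-measurable and $\E|Z_j|^p=\varrho^j$.

For $0\le j<J$, let $x^j$ be the following process. It is zero before $t_j$, jumps by $\kappa z/\sqrt h$ at $t_j$, has control $\kappa v/\sqrt h$ on $[t_j,t_{j+1})$, jumps by $-\kappa z/\sqrt h$ at $t_{j+1}$, and is free afterwards. Since $Cz+Dv=s$, for $t\ge t_j$ we have
\[
x^j(t)=\frac\kappa{\sqrt h}1_{[t_j,t_{j+1})}(t)\,z+m_j(t)s+\rho_j(t),
\]
where $\rho_j(t_j)=0$ and
\[
d\rho_j=\Big(A\rho_j+m_jAs+\frac\kappa{\sqrt h}1_{[t_j,t_{j+1})}(Az+Bv)\Big)dt+(C\rho_j+m_jCs)\,dW .
\]
The process $\rho_j$ is independent of $\cF_{t_j}$, and $\|\rho_j(\delta)\|_2\le cM^2\sqrt\delta$ by Lemma \ref{Lshort}. The same lemma shows that the free solution $x^*$ with $x^*(0)=s$ satisfies $\|x^*(\delta)-s\|_2\le cM^2\sqrt\delta$.

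Set $\hat x=x^*+\sum_{j<J}Z_jx^j$. Since $1+\sum_{j<J}Z_jm_j(\delta)=Z_J$,
\[
\hat x(\delta)=(x^*(\delta)-s)+Z_Js+\sum_{j<J}Z_j\rho_j(\delta).
\]
By subadditivity and independence,
\[
\E|\hat x(\delta)|^p\le(cM^2\sqrt\delta)^p\Big(1+\sum_{j\ge0}\varrho^j\Big)+M^p\varrho^J\le(cM^2\sqrt\delta)^p .
\]
Also $[u^0]_p^p\le\sum_j(\kappa M)^p\varrho^j\le cM^p$. The jumps are $\pm\kappa Z_jz/\sqrt h$, and $\|Z_j\|_p\le1$. This proves \eqref{imp}.

\emph{Step 3: replacing the jumps by controls.} Put $N'=7+6/r$. If $M_0$ is large, \eqref{imp} gives
\[
\Big(\sum_l\|\theta_l\|_p^r\Big)^{1/r}\le cM\delta^{-1-1/r}\le\e^{-N'}.
\]
Let $\eta=\e^{N'+2}$, so that $\delta+\eta\le\e$. Take the control that the induction hypothesis provides for $s_{i_l}$ with $\eta$ in place of $\e$, and let $u^{(l)}$ be its shift to $\tau_l$. Let $x^{(l)}$ be zero before $\tau_l$, and afterwards the solution with control $u^{(l)}$ and $x^{(l)}(\tau_l)=s_{i_l}$. By Lemma \ref{Lshort}, $\|x^{(l)}(\e)\|_p\le c\eta$. Put
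\[
x=\hat x-\sum_l\theta_lx^{(l)},\qquad u=u^0-\sum_l\theta_lu^{(l)} .
\]
All jumps cancel, so $x$ solves \eqref{lin} with control $u$ and $x(0)=s$. By \eqref{prod}, \eqref{imp} and Lemma \ref{Lshort},
\[
\|x(\e)\|_p\le c(M^3\e^3+\e^2)\le c\e/M,\qquad[u]_p\le c\big(M\e^{-6}+\e^{-N'}\eta^{-N''}\big),
\]
where $N''$ is the exponent for chains of length $k-1$. It remains to enlarge $M_0$ and $N$.
\end{proof}

\section{Properties for two Kalman type subspaces}\label{s4}

We now take $X=\R^n$ in \eqref{lin}. Consider two properties of a subspace $S\subset\R^n$:
\begin{align}
&z\in S,\ v\in\R^m&&\Longrightarrow\quad Az+Bv\in S\ \text{ and }\ Cz+Dv\in S;\label{rK}\\
&z\in S,\ v\in\R^m,\ Cz+Dv\in S&&\Longrightarrow\quad Az+Bv\in S.\label{rS}
\end{align}
Both are stable under intersections. Let $\cK(A,B,C,D)$ be the smallest subspace satisfying \eqref{rK}, and $\cS(A,B,C,D)$ the smallest satisfying \eqref{rS}. Then $\cS\subset\cK$. Each is computed by applying its rule at most $n$ times, starting from $\{0\}$. In particular, $\cK$ is spanned by the columns of the matrices $wB$ and $wD$, where $w$ runs over the products of fewer than $n$ factors equal to $A$ or $C$.

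Write $S=\ker P$. Property \eqref{rS} says that $(z,v)\mapsto P(Az+Bv)$ vanishes on the kernel of $(z,v)\mapsto(Pz,P(Cz+Dv))$. It is therefore equivalent to the existence of matrices $L,K$ with
\begin{equation}\label{fS}
PA=LP+KPC,\qquad PB=KPD .
\end{equation}
Likewise, \eqref{rK} is equivalent to the existence of $L,L'$ with
\begin{equation}\label{fK}
PA=LP,\qquad PC=L'P,\qquad PB=PD=0 .
\end{equation}
For $D=0$, \eqref{fS} says that $V=S^\perp$ satisfies $V\subset\ker B^*$ and $A^*V\subset V+C^*V$. This is the invariance condition of \cite{BQT}.

Take a linearly independent $p$-chain that cannot be extended to a longer one. If $p\ge1$, its span satisfies \eqref{rS}. If $p<1$, its span contains $Cz+Dv$ for all $z$ in the span and all $v$, by a noise step. It then contains $Az+Bv$, by a drift step, and so satisfies \eqref{rK}. Thus some $p$-chain is a basis of $\R^n$ if $p\ge1$ and $\cS=\R^n$, or if $p<1$ and $\cK=\R^n$. These algebraic statements hold over any field.

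\begin{lemma}\label{Lobs}
Let $x$ solve \eqref{lin} in $\R^n$.

(i) If $x(0)\notin\cK$, then $x(T)\ne0$ a.s., whatever the control.

(ii) Let $S$ satisfy \eqref{rS}, and let $P$ be the orthogonal projection onto $S^\perp$. There is a random matrix $\Psi(T)$, which has all moments and does not depend on the control, such that
\begin{equation}\label{mart}
Px(0)=\E[\Psi(T)Px(T)]
\end{equation}
whenever $u\in\cU_p$ with $p>1$. If in addition $x(T)=0$ a.s., then $Px=0$ and $P(Cx+Du)=0$ a.e. on $[0,T]\times\Omega$.
\end{lemma}

\begin{proof}
(i) Let $P$ be the orthogonal projection onto $\cK^\perp$. By \eqref{fK}, $Px$ solves a homogeneous linear equation. Its fundamental matrix is a.s. invertible.

(ii) Put $\bar x=Px$ and $Z=P(Cx+Du)$. By \eqref{fS}, $d\bar x=(L\bar x+KZ)dt+Z\,dW$. Let
\[
d\Psi=-\Psi L\,dt-\Psi K\,dW,\qquad\Psi(0)=I .
\]
Then $d(\Psi\bar x)=\Psi(Z-K\bar x)\,dW$. By Lemma \ref{Lheat} and H\"older's inequality, $\sup_t|\Psi\bar x|$ is integrable. Hence $\Psi\bar x$ is a martingale, which gives \eqref{mart}. If it vanishes at $T$, it vanishes identically. Since $\Psi$ is invertible, $\bar x=0$, and then $Z=0$.
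\end{proof}

We return to \eqref{heat} and introduce the conditions
\begin{align*}
&\textbf{(K)}\qquad\cK(F-\mu_j\Theta,B,C,D)=\R^n\quad\text{for every }j;\\
&\textbf{(S)}\qquad\,\cS(F-\mu_j\Theta,B,C,D)=\R^n\quad\text{for every }j.
\end{align*}

\begin{lemma}\label{Lunif}
Assume (K) if $p<1$ and (S) if $p\ge1$. There are $c,N_1$ such that, for every $j$, system \eqref{mode} has a $p$-chain that is a basis of $\R^n$, whose size and coordinate functionals are bounded by $c(1+\mu_j)^{N_1}$.
\end{lemma}

\begin{proof}
Regard $A_\mu$ as a matrix over the field $\R(\mu)$ of rational functions. Over this field, take a linearly independent $p$-chain that cannot be extended. Suppose that it is not a basis. Its span is then the kernel of a nonzero rational matrix $P$, which satisfies \eqref{fK} if $p<1$ and \eqref{fS} if $p\ge1$, with rational $L,L',K$. For large $j$, none of these matrices has a pole at $\mu_j$, and $P(\mu_j)\ne0$. Then $\ker P(\mu_j)$ is a proper subspace satisfying \eqref{rK} or \eqref{rS}, respectively. This contradicts the assumption.

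So the chain is a basis. Its vectors, the coefficients in its definition and the inverse of the basis matrix are rational in $\mu$. For large $j$ they can be evaluated at $\mu_j$ and grow at most polynomially. For each of the finitely many other $j$, take any $p$-chain that is a basis.
\end{proof}

\section{Main results}\label{s5}

The first theorem says that distinct noise intensities allow one control to address each model separately.

\begin{theorem}\label{T1}
Let (A1) hold, and let the numbers $b_\gamma$ be pairwise distinct.

(i) If (A2) holds and $0<p<1$, then \eqref{abs} is $p$-null controllable at every time $T>0$. For $T\le1$ the control can be chosen with $[u]_p\le e^{cT^{-\sigma}}\max_\gamma|y_{\gamma,0}|$, where $c$ does not depend on $T$ or the initial states.

(ii) Suppose that two models $\gamma\ne\gamma'$ have the same space, generator and control operator. If $p\ge1$ and some $u\in\cU_p$ gives $y_\gamma(T)=y_{\gamma'}(T)=0$ a.s., then $y_{\gamma,0}=y_{\gamma',0}=0$.
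\end{theorem}

For heat systems we obtain necessary and sufficient conditions.

\begin{theorem}\label{T2}
Let (A3) hold and $T>0$.

(i) For $0<p<1$, the family \eqref{heat} is $p$-null controllable at time $T$ if and only if (K) holds.

(ii) For $p>1$, it is $p$-null controllable at time $T$ if and only if (S) holds.

\noindent When the relevant condition holds and $T\le1$, the control can be chosen with $[u]_p\le e^{c/T}|y(0)|$.
\end{theorem}

\begin{corollary}\label{C1}
Equation \eqref{lin} in $\R^n$ is $p$-null controllable at time $T$ if and only if $\cK=\R^n$ when $0<p<1$, and if and only if $\cS=\R^n$ when $p>1$.
\end{corollary}

The next result concerns controls with a sure bound on their energy. For \eqref{heat} define
\[
\pi(R)=\sup_{|y(0)|\le1}\ \inf\Big\{\PP\big(y(T)\ne0\big):\int_0^T|u|^2dt\le R^2\ \text{ a.s.}\Big\}.
\]

\begin{theorem}\label{T3}
Let (A3) hold and $T>0$.

(i) If (K) fails, then $\pi(R)=1$ for every $R$.

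(ii) If (K) holds and (S) fails, then $\log\pi(R)/\log R\to-1$ as $R\to\infty$.

(iii) If (S) holds, then $\pi(R)=O(R^{-p})$ for every $p>0$.
\end{theorem}

Finally, let $\Gamma$ be any nonempty compact set of pairs $\gamma=(a,b)\in\R^2$. With $G$ and $\chi$ as in (A3), consider the scalar Dirichlet problems
\begin{equation}\label{ens}
dy_\gamma=(\Delta y_\gamma+ay_\gamma+\chi u)\,dt+by_\gamma\,dW(t),\qquad y_\gamma(0)=y_{\gamma,0}.
\end{equation}
Put $\mathcal E=C(\Gamma;L^2(G))$.

\begin{theorem}\label{T4}
Let $p>0$. Suppose that $p<1$, or that $b$ is constant on $\Gamma$. For every $(y_{\gamma,0})_\gamma\in\mathcal E$, every target $\xi\in L^p_{\cF_T}(\Omega;\mathcal E)$ and every $\e>0$, there is a control, with $\int_0^T|u|^2dt$ essentially bounded, such that
\[
\E\sup_{\gamma\in\Gamma}|y_\gamma(T)-\xi_\gamma|^p<\e .
\]
If $p>1$ and $b$ is not constant, this fails for $\xi=0$ and some initial states.
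\end{theorem}

\section{Null controllability for distinct noise intensities}\label{s6}

We first construct scalar controls that act like a unit impulse on one model and leave the others almost untouched. Let $\dirac_t$ be the Dirac mass at $t$.

\begin{lemma}\label{Laddr}
Let $p<1$ and let the finitely many $b_\gamma$ be distinct. There are $\e_0,c,N>0$ with the following property. For $\gamma\in\Gamma$ and $0<\e\le\e_0$, there is a real control $w_\gamma$ on $[0,\e]$ with $[w_\gamma]_p\le c\e^{-N}$ such that the random measures
\[
\nu_{\gamma,\gamma'}(t)=\int_0^\e\phi_{\gamma'}(t,s)w_\gamma(s)\dirac_{t-s}\,ds-1_{\{\gamma=\gamma'\}}\phi_\gamma(t,0)\dirac_t
\]
satisfy $\big\||\nu_{\gamma,\gamma'}(t)|_{H^{-2}(\R)}\big\|_p\le c\e$ for all $\gamma'\in\Gamma$ and $t\in[\e,1]$.
\end{lemma}

\begin{proof}
Take $X=H^{-2}(\R)^\Gamma$ in \eqref{lin}. Let $e^{tA}$ be translation to the right by $t$, so that $\dom(A)=H^{-1}(\R)^\Gamma$. Take $m=1$, $B1=(\dirac_0)_{\gamma\in\Gamma}$, $C=\operatorname{diag}(b_\gamma)$ and $D=0$.

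The vectors $s_i=C^{i-1}B1$, $1\le i\le|\Gamma|$, lie in $\dom(A)$. They form a chain with one drift step followed by noise steps. The Vandermonde matrix of the $b_\gamma$ is invertible. Hence the span of the chain contains the vector with $-\dirac_0$ in position $\gamma$ and zero elsewhere. Let $w_\gamma$ be the corresponding combination of the controls in Proposition \ref{key}. The solution that starts from this vector equals $(\nu_{\gamma,\gamma'}(t))_{\gamma'}$ for $t\ge\e$. The bound holds at $t=\e$ by Proposition \ref{key}, and up to $t=1$ by repeated use of Lemma \ref{Lshort}.
\end{proof}

\begin{proof}[The proof of Theorem \ref{T1}]
(i) We verify the hypothesis of Lemma \ref{Liter}. Let $\tau\in(0,1]$, $t_*=t_0+\tau$, and let $\xi=(\xi_\gamma)_\gamma\in L^p$ be the $\cF_{t_0}$-measurable state at time $t_0$. For a large $\lambda$, to be chosen independently of $\tau$, put
\[
J=\lceil e^{\lambda\tau^{-\sigma}}\rceil,\qquad\e=J^{-1-1/p},\qquad t_j=t_0+\frac{j\tau}{3J}.
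\]
For $\lambda$ large we have $\e\le\min\{\e_0,\tau/3\}$.

Let $v_\gamma$ be the control of least norm on $[t_0,t_0+\tau/3]$ that steers $\xi_\gamma$ to zero in the deterministic system $(A_\gamma,B_\gamma)$. Put $v_{\gamma,j}=\int_{t_j}^{t_{j+1}}v_\gamma\,dt$. These vectors are $\cF_{t_0}$-measurable, and $\sum_j|v_{\gamma,j}|\le\int|v_\gamma|dt\le e^{c\tau^{-\sigma}}|\xi|$ by (A2). We have
\[
e^{\tau A_\gamma}\xi_\gamma+\int_{t_0}^{t_0+\tau/3}e^{(t_*-t)A_\gamma}B_\gamma v_\gamma(t)\,dt=0 .
\]
Together with \eqref{ana}, this shows that
\begin{equation}\label{riem}
\zeta_\gamma:=e^{\tau A_\gamma}\xi_\gamma+\sum_{j<J}e^{(t_*-t_j)A_\gamma}B_\gamma v_{\gamma,j}\quad\text{satisfies}\quad|\zeta_\gamma|\le\frac{c}{\tau J}\,e^{c\tau^{-\sigma}}|\xi| .
\end{equation}

Let $w^j_\gamma$ be the shift of $w_\gamma$ to $t_j$, and set
\[
u=\sum_{\gamma\in\Gamma}\sum_{j<J}\phi_\gamma(t_j,t_0)\,w^j_\gamma\,v_{\gamma,j}.
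\]
This control is adapted. Let $\nu^j_{\gamma,\gamma'}$ be the measure $\nu_{\gamma,\gamma'}(t_*-t_j)$ formed with the increments of $W$ after $t_j$. It is independent of $\cF_{t_j}$ and supported in $[\tau/3,\tau]$. Formula \eqref{form} gives
\begin{equation}\label{fin}
y_{\gamma'}(t_*)=\phi_{\gamma'}(t_*,t_0)\zeta_{\gamma'}+\sum_{\gamma,j}\phi_\gamma(t_j,t_0)\int e^{tA_{\gamma'}}B_{\gamma'}v_{\gamma,j}\;\nu^j_{\gamma,\gamma'}(dt).
\end{equation}

Fix a smooth $\psi$ supported in $[1/6,2]$ and equal to $1$ on $[1/3,1]$. By \eqref{ana}, the function $t\mapsto\psi(t/\tau)e^{tA_{\gamma'}}B_{\gamma'}v$ has norm at most $c\tau^{-3}|v|$ in $H^2(\R;H_{\gamma'})$. So each term of the sum in \eqref{fin} has norm at most
\[
c\tau^{-3}\,|v_{\gamma,j}|\;\phi_\gamma(t_j,t_0)\;|\nu^j_{\gamma,\gamma'}|_{H^{-2}(\R)} .
\]
The three random factors are independent. Lemma \ref{Laddr} and \eqref{riem} now give
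\begin{align*}
\|y(t_*)\|_p&\le c\tau^{-3}e^{c\tau^{-\sigma}}\big(J^{-1}+J^{1/p}\e\big)\|\xi\|_p\le e^{(c-\lambda)\tau^{-\sigma}}\|\xi\|_p,\\
[u]_p&\le ce^{c\tau^{-\sigma}}J^{1/p}\e^{-N}\|\xi\|_p,
\end{align*}
with $c$ independent of $\lambda$ and $\tau$. Fix $\lambda\ge c+1$. Then \eqref{step} holds for some $c_*$, and Lemma \ref{Liter} proves (i).

(ii) It suffices to take $p=1$. Call the models $1$ and $2$, and their common operators $A$ and $B$. For a vector $f$ in the state space, put $x_i(t)=\langle e^{(T+1-t)A}y_i(t),f\rangle$. By \eqref{form},
\[
dx_i=w\,dt+b_ix_i\,dW,\qquad w(t)=\langle e^{(T+1-t)A}Bu(t),f\rangle,\qquad[w]_1<\infty .
\]
By Lemma \ref{Lheat}, $\sup_t|x_i|$ is integrable. The local martingale $x_1-x_2$ is therefore a martingale. It vanishes at $T$, so $x_1=x_2$ and $b_1x_1=b_2x_2$. Since $b_1\ne b_2$, we get $x_1=x_2=0$. As $f$ is arbitrary, $e^{(T+1)A}y_{i,0}=0$. The operators of an analytic semigroup are injective, so $y_{i,0}=0$.
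\end{proof}

\section{Kalman type conditions for stochastic heat systems}\label{s7}

\begin{proof}[The proof of Theorem \ref{T2}]
\emph{Necessity.} Suppose that the relevant condition fails at $\mu_j$. Let $x_0$ be a unit vector orthogonal to the corresponding subspace $\cK$ or $\cS$, and take $y(0)=x_0e_j$. Lemma \ref{Lobs}, applied to \eqref{mode}, shows that no control in $\cU_p$ gives $y(T)=0$ a.s.

\emph{Sufficiency.} We verify \eqref{step} with $\sigma=1$. Let $\tau\in(0,1]$, and let $\xi\in L^p$ be the state at time $t_0$. For a large $\lambda$ put
\[
\mu=(\lambda/\tau)^2,\qquad\e=e^{-\sqrt\mu}.
\]
The constants below do not depend on $\lambda$ or $\tau$.

For each $j$ with $\mu_j\le\mu$, take the basis $s_{j1},\dots,s_{jn}$ of Lemma \ref{Lunif}. The sizes and coordinate functionals of these bases are bounded by $M=c\mu^{N_1}\ge M_0$. By Weyl's law, the number of such $j$ is polynomial in $\mu$. Since $\sqrt\mu\ge\max\{\lambda,1/\tau\}$, we have $\e\le\min\{M^{-2},\tau/2\}$ for $\lambda$ large.

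Write $\int_G\xi e_j=\sum_i\theta_{ji}s_{ji}$. Let $u^{ji}$ be the control of Proposition \ref{key} for $s_{ji}$, shifted to $t_0$. Define
\[
u=R_\mu\sum_{\mu_j\le\mu}\ \sum_{i=1}^n\theta_{ji}u^{ji}e_j .
\]
For $\mu_j\le\mu$, the input of \eqref{mode} is then $u_j=\sum_i\theta_{ji}u^{ji}$. By \eqref{prod}, \eqref{spec} and Proposition \ref{key}, there are $c_1,N_2$ such that
\[
[u]_p\le e^{c_1\sqrt\mu}\|\xi\|_p,\qquad\|\Pi_\mu y(t_0+\e)\|_p\le c\mu^{N_2}e^{-\sqrt\mu}\|\xi\|_p .
\]
Lemma \ref{Lheat} also gives $\|y(t_0+\e)\|_p\le ce^{c_1\sqrt\mu}\|\xi\|_p$.

The solution is free on $[t_0+\e,t_0+\tau]$. Apply Lemma \ref{Lheat} there to $\Pi_\mu y$ and to $(I-\Pi_\mu)y$. Since $\mu\tau=\lambda\sqrt\mu$,
\[
\|y(t_0+\tau)\|_p\le c\big(\mu^{N_2}e^{-\sqrt\mu}+e^{(c_1-\vartheta\lambda/2)\sqrt\mu}\big)\|\xi\|_p\le e^{-\sqrt\mu/2}\|\xi\|_p\le e^{-1/\tau}\|\xi\|_p,
\]
once $\lambda$ is fixed large enough. Thus \eqref{step} holds with $c_*=c_1\lambda$, and Lemma \ref{Liter} applies.
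\end{proof}

\begin{proof}[The proof of Corollary \ref{C1}]
Necessity follows from Lemma \ref{Lobs}. For sufficiency, expand the state in a $p$-chain that is a basis. Apply Proposition \ref{key} with $\e=e^{-\lambda/\tau}$, and let the solution run freely for the rest of an interval of length $\tau$. For $\lambda$ large this gives \eqref{step} with $\sigma=1$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{T3}]
Part (i) follows from Lemma \ref{Lobs}(i). For the upper bounds, take the control of Theorem \ref{T2} and switch it off when its energy reaches $R^2$. Markov's inequality gives $\pi(R)\le c_pR^{-p}$. This holds for every $p<1$ under (K), and for every $p$ under (S).

Suppose that (S) fails at $\mu_j$. Take $y(0)=x_0e_j$, with $x_0$ a unit vector in $\cS^\perp$. Let $R\ge1$, and let $u$ have energy at most $R^2$. Fix $q>1$, with conjugate exponent $q'$. By \eqref{mart} and Lemma \ref{Lheat},
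\[
1\le\|\Psi(T)\|_{2q'}\,\|y(T)\|_{2q'}\,\PP(y(T)\ne0)^{1/q}\le c_qR\,\PP(y(T)\ne0)^{1/q}.
\]
Hence $\pi(R)\ge(c_qR)^{-q}$ for every $q>1$, which completes (ii).
\end{proof}

\begin{proof}[The proof of Theorem \ref{T4}]
Formula \eqref{form}, with $A_\gamma=\Delta+a$, shows that $(y_\gamma(T))_\gamma$ takes values in $\mathcal E$. The random variable
\[
\phi^*=\sup\{e^{a(t-s)}\phi_\gamma(t,s):\gamma\in\Gamma,\ 0\le s\le t\le T\}
\]
has all moments. For the positive statement we may take zero initial states, by linearity. Let $\mathcal Y$ be the closure in $L^p_{\cF_T}(\Omega;\mathcal E)$ of the final states produced by controls of essentially bounded energy. It is a linear subspace.

Fix $q>p$, with $q<1$ if $p<1$. The final state of any $u\in\cU_q$ lies in $\mathcal Y$. Indeed, we may switch $u$ off at a large energy level and use dominated convergence, with the bound $\phi^*\int_0^T|u|dt\in L^p$. By the Stone--Weierstrass theorem and the left continuity of $\mathbf F$, it suffices to show that $\theta Qe_j\in\mathcal Y$. Here $\theta$ is bounded and $\cF_{t_0}$-measurable with $t_0<T$, and $Q$ is a polynomial in $(a,b)$. If $b$ is constant on $\Gamma$, we take $Q$ to depend on $a$ only.

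Let $O$ be an open square containing $\Gamma$, and take $X=H^2(O)\subset C(\overline O)$ in \eqref{lin}. Let $A$ and $C$ be multiplication by $a-\mu_j$ and by $b$, let $B1$ be the constant function $1$, and let $D=0$. Start a chain with $B1$. For any $z$ in its span we may append $Cz$ and then $Az$. So $Q$ lies in the span of a chain. If $b=b_0$ on $\Gamma$, take $C=b_0I$ instead, and drift steps suffice. In both cases $Q$ lies in the span of a $q$-chain.

Let $\delta>0$ be small. Combine the controls of Proposition \ref{key}, with exponent $q$ and $\e=\delta$, for the initial state $-Q$. Let $w$ be the shift of the result to $T-2\delta$. The free solution started from $Q$ at that time stays within $c\sqrt\delta$ of $Q$ in $L^q$. Hence the solution $x$ with control $w$ and zero initial state satisfies
\[
\big\||x(T)-Q|_X\big\|_q\le c\sqrt\delta .
\]

For $\mu\ge\mu_j$ take $u=\theta wR_\mu e_j$. We have $\chi R_\mu e_j=e_j+g_\mu$, where $\Pi_\mu g_\mu=0$ and $|g_\mu|\le ce^{c\sqrt\mu}$. Since $w$ vanishes after $T-\delta$,
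\[
\sup_\gamma\big|y_\gamma(T)-\theta\,x(T)(\gamma)\,e_j\big|\le c\,e^{c\sqrt\mu-\mu\delta}\,\phi^*\int_0^T|w|\,dt .
\]
Let $\mu\to\infty$ and then $\delta\to0$. This gives $\theta Qe_j\in\mathcal Y$.

For the negative statement, take two models with $b_1\ne b_2$ and consider their first modes. The diagonal of $\R^2$ satisfies \eqref{rS}, because $z_1=z_2$ and $b_1z_1=b_2z_2$ force $z=0$. If the two first modes differ at time $0$, then \eqref{mart} bounds $\|y_1(T)\|_p+\|y_2(T)\|_p$ from below, uniformly in $u\in\cU_p$.
\end{proof}

\section{Motivating examples}\label{s8}

\emph{Uncertain diffusivity and boundary control.} On $(0,\pi)$ take $A_1=\partial_{\xi\xi}$ and $A_2=d\,\partial_{\xi\xi}$, with $d>0$. Let one Dirichlet control act at $\xi=0$ in both models, with zero data at $\xi=\pi$. Assumptions (A1) and (A2) hold in $H^{-1}(0,\pi)$ with $\sigma=1$ \cite{Sei,TW}. Without noise, the minimal time for simultaneous null control depends on the arithmetic of $\sqrt d$ and can be infinite \cite{ABGT}. With any two different noise intensities, Theorem \ref{T1} gives a simultaneous null control in $\cU_p$, $p<1$, for every $d$ and every $T$.

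\smallskip
\emph{Scalar heat equations and the robust cost.} Let $\Gamma$ be finite, $d_\gamma>0$, and
\[
dy_\gamma=(d_\gamma\Delta y_\gamma+a_\gamma y_\gamma+\chi u_1)\,dt+(b_\gamma y_\gamma+\chi u_2)\,dW(t).
\]
For the $j$-th mode, $\cK$ consists of the polynomials in $(a_\gamma-\mu_jd_\gamma,b_\gamma)$, viewed as functions of $\gamma$. So (K) holds exactly when these pairs are distinct for each $j$. If the $b_\gamma$ are all equal, then $\cS=\cK$.

If $b_\gamma\ne b_{\gamma'}$, the subspace $\{z:z_\gamma=z_{\gamma'}\}$ satisfies \eqref{rS}, so (S) fails. The last assertion of Lemma \ref{Lobs} gives more. A control in $\cU_p$, $p>1$, that brings both models to zero makes every mode of both vanish identically. This is so even if $G_0=G$.

Now suppose that the $b_\gamma$ are not all equal, and that all models start from the same $y_0\ne0$, as in \cite{Jing}. Consider the robust cost $\max_\gamma\E|y_\gamma(T)|^2$. Its infimum over $\cU_2$ is zero. To see this, take $u_2=0$ and $u_1=-\e^{-1}R_\mu\Pi_\mu y_0$ on $[0,\e]$. As $\e\to0$, each $\|y_\gamma(T)\|_2$ tends to a limit of at most $ce^{c\sqrt\mu-d_\gamma\mu T}$, and we then let $\mu\to\infty$. By the previous paragraph the infimum is not attained. This robust problem therefore has no optimal control, although under (K) its cost is brought to zero in $\cU_p$ for every $p<1$.

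\smallskip
\emph{Generic couplings.} Take a single system \eqref{heat} with $D=0$ and $2m\le n$. For generic $(B,C)$ the matrix $(B\ \,CB)$ is injective. The range of $B$ then satisfies \eqref{rS}, so (S) fails. Generically the matrix $(B\ \,CB\ \cdots\ C^{n-1}B)$ also has rank $n$, so (K) holds for all $F$ and $\Theta$. Thus case (ii) of Theorem \ref{T3} is the typical one for these systems.

\section{Appendix}\label{s9}
\subsection{Elementary lemmas}

\begin{lemma}\label{Lbet}
If $0<p<1$, then $\E|1+\kappa W(1)|^p<1$ for all small $\kappa>0$.
\end{lemma}

\begin{proof}
There is $c$ such that $|1+x|^p\le1+px-\frac12p(1-p)x^2+c|x|^3$ for all real $x$. This follows from Taylor's formula for $|x|\le1/2$, and by enlarging $c$ for $|x|>1/2$. Put $x=\kappa W(1)$ and take expectations.
\end{proof}

The next lemma adapts the iteration of \cite{LR,Mil}. It applies to \eqref{abs}, to \eqref{heat}, and to \eqref{lin} in $\R^n$. We write $y$ for the whole state.

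\begin{lemma}\label{Liter}
Let $p,\sigma,c_*>0$. Suppose that, for every interval $[t_0,t_0+\tau]\subset[0,1]$ and every $\cF_{t_0}$-measurable state $y(t_0)=\xi\in L^p$, there is a control on this interval with
\begin{equation}\label{step}
\|y(t_0+\tau)\|_p\le e^{-\tau^{-\sigma}}\|\xi\|_p,\qquad[u]_p\le e^{c_*\tau^{-\sigma}}\|\xi\|_p .
\end{equation}
Then the system is $p$-null controllable at every time $T>0$, with $[u]_p\le e^{cT^{-\sigma}}|y(0)|$ for $T\le1$.
\end{lemma}

\begin{proof}
We may assume $T\le1$, since the zero state is preserved by the zero control. Define $\beta\in(0,1)$ by $\beta^{-\sigma}=1+1/(c_*+1)$. Split $[0,T)$ into consecutive intervals $[t_l,t_{l+1})$ of lengths $\tau_l=(1-\beta)\beta^lT$, $l\ge0$. On each of them use a control $u_l$ satisfying \eqref{step}. Since
\[
\sum_{i<l}\tau_i^{-\sigma}=(c_*+1)(\tau_l^{-\sigma}-\tau_0^{-\sigma}),
\]
we have $\|y(t_l)\|_p\to0$ and
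\[
[u_l]_p\le e^{(c_*+1)\tau_0^{-\sigma}}e^{-\tau_l^{-\sigma}}|y(0)| .
\]
As $\tau_l^{-\sigma}\ge\beta^{-\sigma l}$, the $r$-th powers are summable, and $u=\sum_lu_l$ satisfies the stated bound. The solution for $u$ is continuous on $[0,T]$. Hence $y(T)=0$ a.s.
\end{proof}

\end{document}
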